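\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\title{What Can a Round-Robin Scheduler Compute in Pavlov Dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Agents on a graph with $n$ vertices play Prisoner's Dilemma in pairs and follow the win-stay lose-shift rule, while a scheduler fixes the order of the games. Istrate, Marathe and Ravi showed that on most graphs a scheduler that plays each edge once per round can prevent cooperation. We ask what else it can do.

A sequence of games acts on the strategies as a matrix over $\Z_2$ with two equal columns at the first edge and two equal rows at the last one. We study when this is the only constraint.
\begin{itemize}
\item If edges may be repeated, every such matrix is realized on every connected graph with at least four vertices.
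\item Fix $\delta>0$. On large, sufficiently quasirandom (typical) graphs of density at least $(2+\delta)/\log_2 n$, every such matrix, for any two distinct first and last edges, is realized by playing {\em each edge exactly once}.
\item No large graph of density at most $(2-\delta)/\log_2 n$ has this property.
\end{itemize}
In the random graph $G(n,p)$ the property therefore has a sharp threshold at $p=2/\log_2 n$. Above it, the order of a round-robin tournament suffices to produce any singular linear dynamics on $\Z_2^n$, up to a change of basis.
\end{abstract}

\section{Introduction}

A model of interacting agents specifies who meets whom, how agents react, and in which order the meetings take place. The last ingredient is often treated as a detail of implementation. Istrate, Marathe and Ravi \cite{imr} proposed to test it by handing it to an adversary. Their case study was the Iterated Prisoner's Dilemma with the win-stay lose-shift (Pavlov) rule, where random scheduling leads to universal cooperation.

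The weakest edge-scheduler they consider is the {\em 1-fair} one. It organizes a round-robin tournament: it orders the edges once and repeats this order forever. It cannot skip a game, repeat a game within a round, or react to the play. Even so, it can prevent cooperation on every connected graph with a cycle of length at least four \cite{imr}.

Thus one prediction of the model depends on the schedule. It is natural to ask whether {\em any} prediction is independent of it. The question can be made exact because the dynamics is linear over $\Z_2$:
\begin{quote}
{\em Which linear maps can be obtained just by ordering the games of a round?}
\end{quote}
There are two evident obstacles.
\begin{itemize}
\item The first game retains only the sum of its players' strategies, and the last game leaves its players in agreement.
\item There must be enough games. A matrix has about $n^2$ bits. If no further information is to be lost, each game must share a player with the preceding one, so choosing it supplies at most about $\log_2 n$ bits.
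\end{itemize}
We prove that on large typical graphs there are no other obstacles. The second one is sharp, including its constant, although the scheduler has to play every edge and may play none twice.

\section{Preliminaries}

Logarithms are in base 2. A {\em pair} is a set of two vertices, and two pairs are {\em adjacent} if they share exactly one vertex. A graph on $n$ vertices is {\em $(\xi,t,d)$-typical} if every set of $j$ vertices, $1\le j\le t$, has $(1\pm\xi)d^jn$ common neighbors. For fixed $\xi,t$ and large $n$, the graph $K_n$ is $(\xi,t,1)$-typical. By the Chernoff bound, $G(n,p)$ is $(\xi,t,p)$-typical with probability $1-o(1)$ when $p\ge 1/\log n$.

\subsection{The model}

Let $G=(V,E)$ have $n$ vertices and $m$ edges. A {\em configuration} $x\in\Z_2^V$ gives each vertex a {\em label}, 0 for cooperation and 1 for defection. {\em Playing} the pair $e=uv$ replaces both $x_u$ and $x_v$ by $x_u+x_v$. Call this linear map $A_e$. Its kernel is spanned by the indicator vector ${\bf 1}_e$, and its image is the hyperplane
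\[ H_e=\{x: x_u=x_v\}. \]

\begin{lemma}\label{step}
The restriction $A_f:H_e\to H_f$ is a bijection if $e$ and $f$ are adjacent. Otherwise its kernel has dimension one.
\end{lemma}
\begin{proof}
We have ${\bf 1}_f\in H_e$ exactly when $|e\cap f|$ is even. \qed
\end{proof}

A {\em chain} from $e$ to $f$ is a sequence of edges $e=e_0,e_1,\dots,e_L=f$ in which consecutive edges are adjacent. It {\em induces} the bijection $A_{e_L}\cdots A_{e_1}:H_e\to H_f$. Here we think of $e_0$ as having just been played. All maps between hyperplanes in this paper are linear.

\subsection{Schedulers and their matrices}

A {\em schedule} is a nonempty sequence of edges $e_1,\dots,e_L$, and its {\em matrix} is $A_{e_L}\cdots A_{e_1}$. A {\em round} is a schedule containing each edge exactly once. A 1-fair edge-scheduler repeats one round forever.

A matrix $M$ is {\em $(e,f)$-admissible} if its two columns indexed by $e$ are equal and its two rows indexed by $f$ are equal. Equivalently, $M=NA_e$ for a unique map $N:H_e\to H_f$. A schedule that starts with $e$ and ends with $f$ has an $(e,f)$-admissible matrix.

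\begin{definition}
A connected graph with at least two edges is {\em universal} if, for any two distinct edges $e,f$, every $(e,f)$-admissible matrix is the matrix of a round that starts with $e$ and ends with $f$.
\end{definition}

\subsection{Summary of results}

\begin{itemize}
\item Without fairness, admissibility is the only constraint on connected graphs with $n\ge4$ (Theorem~\ref{free}).
\item Under 1-fairness the number of edges matters:
\begin{enumerate}
\item a universal graph has at least $(1-o(1))n^2/\log n$ edges (Theorem~\ref{lower});
\item large typical graphs of density at least $(2+\delta)/\log n$ are universal (Theorem~\ref{main}, the main result).
\end{enumerate}
\item We deduce the threshold for $G(n,p)$, the possible long-run behaviors above it, and the worst-case length of a shortest schedule on $K_n$ (Corollaries~\ref{threshold}--\ref{length}).
\end{itemize}

\subsection{Related work}

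The convergence time under random scheduling was studied by Dyer et al.\ \cite{dggij} and by Mossel and Roch \cite{mr}. The closest work to ours is \cite{imr}. It introduces the matrix of a round, uses chains to prevent convergence, and shows that a suitable round is not nilpotent by computing the parity of a coefficient of the characteristic polynomial. On the graphs of Theorem~\ref{main} we prescribe the entire matrix. To our knowledge the set of realizable matrices has not been considered before.

Over the Boolean semiring, the matrices $A_e$ of $K_n$ generate the {\em gossip monoid}. Fenner, Johnson and Kambites \cite{fjk} proved that its membership problem is NP-complete. By Theorem~\ref{free}, membership over $\Z_2$ can be decided by inspection.

The quantity $n^2/\log n$ is familiar from matrix reduction. Patel, Markov and Hayes \cite{pmh} showed that $O(n^2/\log n)$ row additions generate any invertible binary matrix. The striped elimination of Andr\'en, Hellstr\"om and Markstr\"om \cite{ahm} uses $(1+o(1))n^2/\log n$ row operations, which Christofides \cite{chr} proved optimal. Wu et al.\ \cite{wu} consider additions along the edges of a graph. In these works an operation may be used many times or not at all. Our operations are singular, and each must be used exactly once.

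We borrow the idea of clearing a stripe of columns at a time from \cite{ahm,pmh}. We also use groups of closed walks and a moving blank, as in Wilson's sliding puzzles \cite{wilson}, computation by conjugates in a simple group \cite{maurer}, in-place evaluation of linear maps \cite{bgt}, and the absorbing method \cite{rrs}. The packing theorem of Ehard and Joos \cite{ej} is an essential tool.

\section{Edge-Schedulers without Fairness}

We begin with a scheduler that may repeat edges at will.

\begin{theorem}\label{free}
Let $G$ be connected with $n\ge4$, and let $e,f$ be edges, possibly equal.
\begin{enumerate}
\item Every bijection $H_e\to H_f$ is induced by a chain from $e$ to $f$.
\item Every $(e,f)$-admissible matrix is the matrix of a schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The chains from an edge $h$ to itself induce a subgroup of the finite group $\GL(H_h)$. Any two edges are joined by a chain, so it suffices to find one $h$ for which this subgroup is everything. We may assume that $G$ is a tree, and we use induction on $n$.

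As coordinates on $H_h$ take the common label $a$ of the ends of $h$ and the labels of the other vertices. If $h=uv$ and $vw$ is another edge, the chain $(h,vw,h)$ induces
\[ g_w:(a,x_w)\mapsto(x_w,\,a+x_w), \]
and fixes the other coordinates. This map has order 3.

For $n=4$ choose $h$ adjacent to both other edges. We obtain $g_1(a,b,c)=(b,a+b,c)$ and $g_2(a,b,c)=(c,b,a+c)$. Under
\[ g_1g_2:(a,b,c)\mapsto(b,b+c,a+c),\qquad g_1^{-1}g_2:(a,b,c)\mapsto(b+c,c,a+c), \]
the vector $(1,0,0)$ has orbits of length 7 and 4, respectively. So the order of the subgroup is divisible by 84. Since $\GL_3(2)$ is simple of order 168, the subgroup is all of it.

For $n\ge5$ let $w$ be a leaf, $v$ its neighbor, and $h$ another edge at $v$. By induction we have all invertible maps of the coordinates other than $x_w$. Let $b\ne a$ be one of these coordinates. Let $U$ add $a$ to $b$, and let $U'$ add $b$ to $a$. Then $g_w^{-1}Ug_w$ adds $x_w$ to $b$, and $g_wU'g_w^{-1}$ adds $b$ to $x_w$. Conjugating by permutations of the coordinates other than $x_w$ gives the remaining additions of one coordinate to another. These generate $\GL(H_h)$.

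(ii) By Lemma~\ref{step}, $A_e$ acts on $H_e$ with a kernel of dimension one. Together with $\GL(H_e)$ it generates all endomorphisms of $H_e$. So play $e$, realize the appropriate endomorphism, and follow a chain to $f$. \qed
\end{proof}

\section{The Power of 1-Fair Edge-Schedulers}

Fairness is a real restriction on sparse graphs.

\begin{theorem}\label{lower}
A universal graph has $m\ge((n-1)^2-2)/\log(2n)$ edges.
\end{theorem}
\begin{proof}
Fix $e\ne f$. There are $|\GL_{n-1}(2)|\ge2^{(n-1)^2-2}$ admissible matrices of rank $n-1$. By Lemma~\ref{step}, a schedule with such a matrix is a chain, and its kernel forces it to start with $e$. There are at most $(2n)^m$ such chains with at most $m$ terms. \qed
\end{proof}

Typical graphs meet this bound asymptotically.

\begin{theorem}\label{main}
For every $\delta>0$ there are $\xi>0$, $t$ and $n_0$ such that every $(\xi,t,d)$-typical graph with $n\ge n_0$ vertices and $d\ge(2+\delta)/\log n$ is universal.
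\end{theorem}

The first consequence is immediate from the two theorems.

\begin{corollary}\label{threshold}
Fix $\delta>0$. With probability $1-o(1)$, the graph $G(n,p)$ is universal if $p\ge(2+\delta)/\log n$, and is not universal if $p\le(2-\delta)/\log n$.
\end{corollary}

\begin{corollary}\label{dynamics}
On a graph as in Theorem~\ref{main}, an $n\times n$ matrix over $\Z_2$ is similar to the matrix of a round if and only if it is singular. In particular:
\begin{enumerate}
\item for each $1\le k\le n$, some 1-fair edge-scheduler leads every configuration to ${\bf 0}$ and takes exactly $k$ rounds in the worst case;
\item another one leads all but two configurations into a single cycle of $2^{n-1}-1$ rounds.
\end{enumerate}
\end{corollary}
\begin{proof}
Rounds are singular. Conversely, let $Bx=0$ and $y^TB=0$ with $x,y\ne0$. Choose edges $e,f$ that are adjacent if $y^Tx=1$ and disjoint otherwise. The group $\GL_n(2)$ is transitive on pairs consisting of a nonzero vector and a nonzero functional with a given value on that vector. So a change of basis takes $(x,y^T)$ to $({\bf 1}_e,{\bf 1}_f^T)$ and makes $B$ $(e,f)$-admissible. For (i), take $B$ nilpotent of index $k$. For (ii), take the direct sum of $(0)$ and the companion matrix of a primitive polynomial of degree $n-1$. \qed
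\end{proof}

\begin{corollary}\label{length}
On $K_n$, the least $L$ such that every admissible matrix has a schedule of length at most $L$ is $(1+o(1))n^2/\log n$.
\end{corollary}
\begin{proof}
The lower bound is the count in Theorem~\ref{lower}. For $e\ne f$, apply Theorem~\ref{main} to a typical spanning subgraph of density $(2+\delta)/\log n$ containing $e$ and $f$. For $e=f$, use Lemma~\ref{step} to write $M=A_fM'$, where $M'$ is $(e,f')$-admissible and $f'$ is adjacent to $f$. \qed
\end{proof}

The proof of Theorem~\ref{main} has three components.
\begin{enumerate}
\item We construct a fixed graph whose edge orderings carry out any local operation we need (Section~\ref{sec-gadgets}).
\item Such graphs waste a constant factor, so almost all the work is done by long trails. Almost every edge of a trail clears about $\log n$ entries of the target matrix (Section~\ref{sec-trails}).
\item We pack the trails into $G$ and play the remaining edges without disturbing the result (Section~\ref{sec-assembly}).
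\end{enumerate}
We use the following known results.

\begin{proposition}[{Ehard and Joos \cite[Theorem 1.3]{ej}}]\label{packing}
For every $\gamma\in(0,1/2]$ there are $\xi>0$ and $t$ such that the following holds for large $n$. Let $G$ be a $(\xi,t,d)$-typical graph on $n$ vertices with $d\ge n^{-\xi}$. Then any family of $n$-vertex graphs with maximum degree at most $1/\gamma$, and with at most $(1-\gamma)|E(G)|$ edges in total, can be embedded edge-disjointly in $G$.
\end{proposition}

\begin{proposition}[Haxell \cite{hax}]\label{transversal}
If the vertices of a graph of maximum degree at most $\Delta$ are partitioned into nonempty classes of size at least $2\Delta$, then some independent set meets every class.
\end{proposition}

\begin{proposition}[Patel, Markov and Hayes \cite{pmh}]\label{additions}
Every invertible $k\times k$ matrix over $\Z_2$ is a product of $O(k^2/\log k)$ matrices, each adding one coordinate to another.
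\end{proposition}

\section{Gadgets}\label{sec-gadgets}

A {\em gadget} is a graph with a set $T$ of {\em terminals}, any two of which are at distance at least four. Two distinct terminals $v,v'$ are its {\em entry} and {\em exit}. The vertices outside $T$ are {\em auxiliary}.

A {\em task} consists of pairs $e,f\subseteq T$ with $v\in e$ and $v'\in f$, and a map $N:H_e\to H_f$, where the hyperplanes are taken in $\Z_2^T$. Note that $e$ and $f$ are not edges of the gadget. Let $\rho$ be a permutation of the auxiliary vertices. The gadget {\em performs the task up to $\rho$} if some ordering of all its edges, followed by $f$, has this effect on every configuration whose two labels on $e$ agree:
\begin{itemize}
\item the labels on $T$ are transformed by $N$;
\item the label of each auxiliary vertex $w$ moves to $\rho(w)$.
\end{itemize}
If $\rho$ is the identity, the gadget {\em performs} the task.

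To avoid repeating edges, we need a way of moving labels to new vertices without mixing them.

\begin{lemma}\label{relocate}
On the twelve vertices $1,\dots,7,1',\dots,5'$ there is a sequence of distinct pairs, avoiding $12$ and ending with $3'4'$, that acts on $H_{12}$ as a fixed permutation of the labels. It carries the labels of $1,2$ to $3',4'$.
\end{lemma}
\begin{proof}
Listing labels in the order $u,v,w,y$, direct computation gives
\begin{align*}
X(u,v,w,y)=(vw,wy,uy,uw)&:\ (a,a,c,b)\mapsto(a,a+c,a,b+c),\\
Y(u,v,w,y)=(vw,vy,wy,uy,uw)&:\ (a,a,b+c,a+c)\mapsto(a,b,a,c).
\end{align*}
Start with $x_1=x_2=a$ and play $X(i+1,i,i+2,i')$ for $i=1,\dots,5$. Now 6 and 7 hold $a$, while for $i\le5$ vertex $i$ holds $a+x_{i+2}$ and vertex $i'$ holds $x_{i'}+x_{i+2}$. Next play
\[ Y(7,6,2',2),\ Y(2',7,1',1),\ Y(1',2',5',5),\ Y(5',1',4',4),\ Y(4',5',3',3). \]
Each $i\le5$ ends with $x_{i+2}$. The vertices $6,7,2',1',5'$ end with $x_{2'},x_{1'},x_{5'},x_{4'},x_{3'}$, and $3',4'$ end with $a$.

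The first half uses the pairs $ij\ne12$ with $1\le j-i\le2$, and joins each $i'$ to $i+1$ and $i+2$. The second half uses the five pairs $ii'$ and the pairs in
\begin{gather*}
\{6,7\}\times\{2,2'\},\quad \{7,2'\}\times\{1,1'\},\quad \{2',1'\}\times\{5,5'\},\\
\{1',5'\}\times\{4,4'\},\quad \{5',4'\}\times\{3,3'\}.
\end{gather*}
These 45 pairs are distinct. \qed
\end{proof}

A {\em relocation} consists of four copies of this sequence, where the pair $3'4'$ of each copy is the pair $12$ of the next and the copies are otherwise disjoint. It permutes labels, carries the two equal labels of its initial pair to its final pair, and ends by playing the final pair. Within it, these two pairs are at distance at least four.

\begin{lemma}\label{weak}
For every $k\ge4$ there is a gadget with $k$ terminals that performs all bijective tasks up to one fixed permutation $\rho$.
\end{lemma}
\begin{proof}
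We first work on the star with center $z$ and leaf set $T$, allowing repetitions. Fix distinct leaves $u_1,u_2,u_3\ne v$. A {\em switch} is the triple $(zu_1,zu_2,zu_3)$, placed between two occurrences of $zv$. Its second setting is $(zu_2,zu_1,zu_3)$.

The two settings induce elements $P_0,P_1\in\GL(H_{zv})$. They differ, since if only $u_1$ has label 1, they give $u_2$ different labels. By Theorem~\ref{free}(i), for any $U\in\GL(H_{zv})$ we can surround a switch by closed chains so that its settings induce $I$ and $UP_0^{-1}P_1U^{-1}$. As $\GL_k(2)$ is simple, each of its elements is a product of such conjugates. Concatenating the pieces needed for all the elements gives one closed chain whose settings induce the whole group.

Prefix a closed chain and append a chain to $zv'$, each without switches and each containing every edge of the star. The settings of the resulting chain $C$ induce all bijections $H_{zv}\to H_{zv'}$. Given a bijective task, $e$ is adjacent to $zv$ and $f$ is adjacent to $zv'$. So for some setting, playing all of $C$ and then $f$ applies $N$ on $T$ and restores the label of $z$.

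We now remove the repetitions. Regard the vertices of the star as {\em tokens}. A leaf token starts on the corresponding terminal, and $z$ starts on a new vertex. Cut $C$ into {\em blocks}, each a switch or a single edge. For each block in turn:
\begin{itemize}
\item play its edges between the current positions of the tokens;
\item move the two tokens of its last edge by a relocation whose vertices, apart from the initial pair, are new.
\end{itemize}
We make one exception: after the last occurrence of a leaf, its token is relocated to its own terminal, which it left at its first occurrence.

The resulting graph does not depend on the setting. Every edge of a relocation has an end created for that relocation. The edges of a block join the position of $z$, which has just been created, to vertices outside the last copy in the preceding relocation. Hence no edge is repeated. The labels of the tokens evolve as on the star, and all other labels move in a fixed way. The leaf tokens end on their terminals. So the task is performed up to a fixed $\rho$.

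It remains to check distances. Call the edges of blocks and the final pairs of relocations {\em main edges}. A relocation meets the rest of the graph only in its initial and final pairs, which are main edges. So a shortest path of length at most three between terminals would use only main edges. Each main edge joins a position of $z$ to a position of a leaf. The path would therefore have length two, with a position of $z$ in the middle. This requires the last occurrence of one leaf to be followed by the first occurrence of another. But in $C$ all first occurrences precede all last occurrences. \qed
\end{proof}

\begin{lemma}\label{exact}
For every $k\ge4$ there is a gadget with $k$ terminals that performs all bijective tasks.
\end{lemma}
\begin{proof}
Take the gadget of Lemma~\ref{weak} with $k+2$ terminals. Number its auxiliary vertices $1,\dots,a$, let $r$ be the order of $\rho$, and fix a prime $p>\max(a,2r)$. We combine copies of it so that their permutations cancel.

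In the {\em pool} $\{1,\dots,a\}\times\Z_p$, a {\em line} of slope $\sigma$ is a set $\{(i,y+\sigma i):1\le i\le a\}$. Two lines share at most one point. A copy {\em on} a line uses the $i$th point of the line as its auxiliary vertex $i$. Running one copy on each of the $p$ lines of slope $\sigma$ permutes the labels of the pool by
\[ (i,y)\mapsto\bigl(\rho(i),\ y+\sigma(\rho(i)-i)\bigr). \]
Do this for the slopes $1,\dots,r,-1,\dots,-r$, in this order. The first $r$ slopes restore $i$ and add $\sum_{j=1}^r j(\rho^j(i)-\rho^{j-1}(i))$ to $y$. The last $r$ subtract the same amount. So these $L=2rp$ copies restore the pool. A line meets only $a<p$ lines of any other slope, so we can order the lines within each slope to make all consecutive lines disjoint.

We use two such sequences, on disjoint pools, and new vertices $b_j,c_j,c'_j$ for $1\le j\le L$, with $c'_L=c_L$. Given a task, write $e=b_0c_0$ with $b_0=v$, and put $c'_0=c_0$.
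\begin{itemize}
\item For $j=1,\dots,L$, a copy on the first pool leads from the pair $b_{j-1}c_{j-1}$ to $b_jc_j$. It moves the label of $b_j$ to $b_{j-1}$ and copies the label of $c_j$ to $b_j$.
\item For $j=L,\dots,1$, a copy on the second pool leads from $b_jc'_j$ to $b_{j-1}c'_{j-1}$. It moves the label of $b_{j-1}$ back to $b_j$ and copies the label of $c'_{j-1}$ to $b_{j-1}$.
\end{itemize}
These tasks are bijective and compose to the identity. The entries and exits are the vertices $b_j$, except that we compose the last task with $N$, so that it ends with $f$ and has exit $v'$. The first and last copies have terminals $T\cup\{b_1,c_1\}$ and $T\cup\{b_1,c'_1\}$. The other terminal sets are filled up with private new vertices, whose labels are left unchanged.

The new gadget consists of all the copies and the $2L-1$ pairs played between them. It does not depend on the task. Two copies on the same pool share terminals only if they are consecutive, and then their lines are disjoint. Hence no edge is repeated.

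Finally, all neighbors of $T$ lie on the lines of the first and last copies. There are no edges between the pools, and an edge inside a line belongs to the copy on that line. So a path of length at most three between vertices of $T$ would lie in one copy, which is impossible. \qed
\end{proof}

\begin{lemma}\label{gadget}
There is a gadget $\Gamma$ with eight terminals that performs every task with $\dim\ker N\le1$.
\end{lemma}
\begin{proof}
Take a path $w_0w_1w_2w_3$ on new vertices, with edges $h_1,h_2,h_3$. Take two gadgets from Lemma~\ref{exact} with terminals $T\cup\{w_0,\dots,w_3\}$ and disjoint auxiliary vertices. The first has entry $v$ and exit $w_0$, and the second has entry $w_2$ and exit $v'$.

Between them play either $h_1,h_2,h_3$ or $h_1,h_3,h_2$. By Lemma~\ref{step}, the last two of these edges act on $H_{h_1}$ with a kernel of dimension 0 or 1, respectively. The two gadgets supply arbitrary bijections before and after. Maps of equal rank differ by such bijections, so we obtain $N$ on $T$ together with the identity on the $w_i$. As before, a path of length at most three between vertices of $T$ would lie in one of the two gadgets. \qed
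\end{proof}

Many copies of $\Gamma$ fit into a typical graph. This is where the distance between terminals is needed.

\begin{lemma}\label{embed}
There are constants $\kappa\in(0,1)$ and $t_0$ such that the following holds for large $n$. Let $R$ be a $(1/2,t_0,d)$-typical graph on $n$ vertices, with $d\ge1/\log^2n$. Let $T_1,\dots,T_r$ be sets of at most eight vertices, each with a chosen entry and a different exit. Suppose that each vertex lies in at most $\kappa dn$ of the sets. Then $R$ contains $r$ edge-disjoint copies of $\Gamma$, the $i$th having the chosen entry and exit and a terminal set containing $T_i$.
\end{lemma}
\begin{proof}
Enlarge each set to eight vertices, always adding a vertex that currently lies in the fewest sets. Since $r\le\kappa dn^2/2$, each vertex ends in at most $\lambda=6\kappa dn$ sets. Identify each set with the terminals of $\Gamma$, respecting entry and exit. A {\em candidate} for the set is an extension of this identification to an embedding of $\Gamma$.

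Let $\Gamma$ have $a$ auxiliary vertices and $\mu$ edges, and put $t_0=a+8$. Embed the auxiliary vertices one at a time. A vertex with $j$ neighbors already embedded has between $d^jn/4$ and $2d^jn$ possible images. So each set has at least $(n/4)^ad^\mu$ candidates.

We claim that, over all sets, at most $\lambda(2n)^{a-1}d^{\mu-1}$ candidates send a given ordered edge $(u,w)$ of $\Gamma$ to a given ordered edge $(x,y)$ of $R$.
\begin{itemize}
\item Suppose one end, say $u$, is a terminal. Then $w$ is adjacent to no other terminal. At most $\lambda$ sets contain $x$, and each contributes at most $(2n)^{a-1}d^{\mu-1}$ candidates.
\item Otherwise $u$ and $w$ send $j\le2$ edges to terminals, all to the same one (if $j=0$, choose any terminal). The image of this terminal has at most $2d^jn$ possible values. So at most $2d^jn\lambda$ sets contribute, each at most $(2n)^{a-2}d^{\mu-1-j}$ candidates.
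\end{itemize}
Thus a candidate shares an edge with at most $2\mu^2\lambda(2n)^{a-1}d^{\mu-1}$ others. For small $\kappa$ this is at most $(n/4)^ad^\mu/2$, and Proposition~\ref{transversal} applies. \qed
\end{proof}

When using this lemma, we extend each task by the identity on the added terminals.

\section{Computing along Trails}\label{sec-trails}

Fix an integer $q\ge2$, let $n$ be large in terms of $q$, and put
\[ K=q^2,\qquad s=\lfloor\log n-3\log\log n\rfloor,\qquad \ell=\lceil n/(Ks)\rceil. \]
Write $n=n_1+\dots+n_q$ with the $n_j$ as equal as possible. In this section constants in $O(\cdot)$ may depend on $q$. The constants $C_0$ and $C_1$ below do not.

A {\em trail} is a sequence of vertices $v_0,\dots,v_L$ whose edges $v_{i-1}v_i$ are distinct. It is {\em balanced} if each of its vertices occurs between $K$ and $K+2$ times. Its degrees then lie between $2K-2$ and $2K+4$.

The edges of a trail on $k+1$ vertices form a chain, so they induce a bijection $H_{v_0v_1}\to H_{v_{L-1}v_L}$ on these vertices. Delete the redundant coordinate $v_0$ from the input and $v_L$ from the output, and number the remaining coordinates on each side in any way. We call the resulting invertible $k\times k$ matrix a {\em matrix of the trail}.

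\begin{lemma}\label{stripes}
Let $k+1$ be one of the $n_j$, and let $B$ have $k$ rows and at most $Ks$ columns. There is a matrix $W$ of a balanced trail on $k+1$ vertices such that $W^{-1}B$ has $O(2^s)$ nonzero rows.
\end{lemma}
\begin{proof}
We construct the trail backwards, as $u_0,u_1,\dots$. Choose $u_0\ne u_1$. Put the rows of $B$ on the vertices other than $u_0$, and give $u_0$ a copy of the row of $u_1$. Write $r(u)$ for the current row of $u$.

Suppose that $u_0,\dots,u_i$ are chosen and $r(u_{i-1})=r(u_i)$. Call $u_i$ the {\em head}. A {\em step} appends a vertex $u_{i+1}\ne u_i$ not yet joined to the head, and sets
\[ r(u_{i-1})\leftarrow r(u_i)+r(u_{i+1}),\qquad r(u_i)\leftarrow r(u_{i+1}). \]
Playing $u_{i-1}u_i$ undoes the step. So when we stop, the rows on the vertices other than the head form $W^{-1}B$, for a matrix $W$ of the reversed sequence.

Split the columns into $K$ {\em stripes} of at most $s$ columns. We make $K$ passes. After pass $j$ we have a set $Z_j$ of vertices, excluding the last two of the sequence, whose rows vanish on the first $j$ stripes. The set $Z_0$ consists of all vertices but $u_0,u_1$.

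Pass $j$ appends distinct vertices of $Z_{j-1}$ for as long as possible. Whenever it can, it chooses one whose row agrees with that of the head on stripe $j$. Over all passes a vertex occurs at most $K+1$ times, so degrees are at most $D=2K+2$. Hence the pass leaves at most $D$ vertices of $Z_{j-1}$ unused.

A vertex of $Z_{j-1}$ keeps its row until the step after the one that appends it. Call a step other than the first of the pass {\em good} if the two rows agree on stripe $j$, and {\em bad} otherwise. A good step gives $u_{i-1}$ a row vanishing on the first $j$ stripes, and this row is not changed again in the pass. These vertices are distinct, and we let them form $Z_j$.

Fix a value of stripe $j$. At the first bad step whose head has this value, all unused vertices of $Z_{j-1}$ with this value are joined to the head, so there are at most $D$ of them. Thus at most $D+1$ bad steps have a head with this value. It follows that
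\[ |Z_j|\ge|Z_{j-1}|-(D+1)(2^s+1). \]
After $K$ passes, all but $O(2^s)$ rows are zero, and all but $O(2^s)$ vertices have occurred at least $K$ times.

While some vertex $x$ has occurred fewer than $K$ times, append $y,y',x$. Choose $y,y'$ so that they have not served in this role before and the three edges are new and distinct. This is needed $O(2^s)$ times, and it is possible because degrees are bounded and $2^s=o(k)$. It changes $O(2^s)$ rows and makes the trail balanced. \qed
\end{proof}

We now work with $\nu=n-1$ binary {\em registers}. An {\em elementary operation} adds one register to another or sets a register to zero. A {\em trail operation} applies a matrix of a balanced trail on $k+1$ vertices to some $k$ registers.

\begin{lemma}\label{factor}
Every $\nu\times\nu$ matrix $B$ is a product of permutation matrices, at most $C_0n^2/(q\log n)$ elementary operations, and $q\ell$ trail operations, namely $\ell$ with $n_j$ vertices for each $j$.
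\end{lemma}
\begin{proof}
After permuting rows and columns, we may assume that the leading principal minors of $B$ are nonzero up to order $\mathrm{rank}\,B$. View the rows $B_i$ as linear forms in the inputs $x_1,\dots,x_\nu$. For $i=1,\dots,\nu$, overwrite register $i$ with $B_i$. Just before this, the registers hold $B_1,\dots,B_{i-1},x_i,\dots,x_\nu$. These forms are a basis if $i-1\le\mathrm{rank}\,B$, and otherwise they include a basis of the row space. So $B_i$ is a sum of current registers.

Divide the registers into consecutive groups of sizes $n_1-1,\dots,n_q-1$, followed by $q-1$ single registers. Overwriting a single register takes at most $n$ elementary operations. The overwrites in group $j$ compose to a matrix $F$ that agrees with the identity outside the rows of the group.

Split the columns outside the group into $\ell$ sets, possibly empty, of at most $Ks$ columns. For each set in turn, apply Lemma~\ref{stripes} to the current submatrix in these columns and the rows of the group. Multiply on the left by the inverse of the resulting trail operation. Then remove the remaining $O(s2^s)$ ones of the submatrix by adding unit rows from outside the group. Columns cleared earlier stay cleared.

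What is left acts on the group alone. It is a product of two invertible matrices with a diagonal matrix between them. By Proposition~\ref{additions}, it takes at most an absolute constant times $n^2/(q^2\log n)$ elementary operations. Reversing the elimination factors $F$. Summing over the groups proves the lemma, since the other elementary operations number $O(n+\ell s2^s)=O(n^2/\log^3n)$. \qed
\end{proof}

Next we store the registers on the vertices. A {\em placement} chooses one vertex as the {\em blank} and puts one register on each of the others. A {\em move} has a {\em support} of at most six vertices, including the blank. It applies at most one elementary operation to registers in the support, and then rearranges the registers and the blank within the support. The {\em load} of a sequence of moves is the largest number of supports containing one vertex.

\begin{lemma}\label{route}
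The following hold.
\begin{enumerate}
\item Any placement can be changed into any other with load at most 4, in such a way that every vertex is the blank at some time.
\item From any placement, any sequence of at most $n/3$ elementary operations can be carried out with load at most 6.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A cyclic permutation whose cycle contains the blank can be carried out with load at most 2, by swapping the blank backwards around the cycle. Let $\pi$ be the required permutation. Let $\tau$ be a cycle through one vertex of each cycle of $\pi$, counting fixed points, with the blank among the chosen vertices. Then $\pi\tau^{-1}$ is an $n$-cycle. Carry out $\tau$ and then $\pi\tau^{-1}$.

(ii) Reserve three private vertices for each operation, for its operands and the blank. By (i), put the blank and each register that is used on the vertex reserved for its first use. The move for an operation performs it and swaps the operands and the blank to the vertices reserved for their next uses, if any. Each vertex is in at most two of these supports. \qed
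\end{proof}

\section{Playing Every Edge Exactly Once}\label{sec-assembly}

We first use all the edges of one graph and some of the edges of a small reserve. Recall that every graph has an orientation in which each vertex $x$ has outdegree at least $\lfloor\deg(x)/2\rfloor$. We call such an orientation {\em even}.

\begin{lemma}\label{compute}
Let $\beta\in(0,1)$ and $\alpha=\kappa\beta/10$. There are $\xi>0$ and $t$ such that the following holds for large $n$. Let $G_1$ and $R$ be edge-disjoint graphs on $V$, where $G_1$ is $(\xi,t,(2+\alpha)/\log n)$-typical and $R$ is $(1/2,t_0,\beta/\log n)$-typical. For any pairs $g,h$ and any map $N:H_g\to H_h$, there are a set $R'\subseteq E(R)$ and an ordering of $E(G_1)\cup R'$ which, followed by $h$, acts on $H_g$ as $N$.
\end{lemma}
\begin{proof}
Write $\Lambda=n/\log n$. We choose $q$ large in terms of $\alpha$, and then choose $\xi$ and $t$.

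A placement and a pair $e$ containing its blank identify $H_e$ with $\Z_2^\nu$. The blank simply carries a copy of the label of the other vertex of $e$. Fix an initial placement with its blank in $g$ and a final one with its blank in $h$. Then $N$ becomes a $\nu\times\nu$ matrix, which we factor by Lemma~\ref{factor}.

\smallskip\noindent{\bf Packing the trails.}
Arrange the trails into $\ell$ graphs on $n$ vertices, each a disjoint union of trails on $n_1,\dots,n_q$ vertices. All their degrees lie between $2K-2$ and $2K+4$, and $K\ell=(1+o(1))\Lambda$. If $4/K\le\alpha/5$ and $\xi\le\alpha/15$, they have at most $(1-\alpha/4)|E(G_1)|$ edges in total. Proposition~\ref{packing}, with $\gamma=\min(\alpha/4,1/(2K+4))$, embeds them edge-disjointly in $G_1$.

Every vertex lies on exactly $\ell$ trails. So the graph $J$ of unused edges of $G_1$ has all its degrees between $\alpha\Lambda/2$ and $3\alpha\Lambda/2$. Give $J$ an even orientation.

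\smallskip\noindent{\bf Arranging the moves.}
Carry out the factorization from the initial placement.
\begin{itemize}
\item Permutation matrices just rename the registers.
\item Elementary operations are done in batches by Lemma~\ref{route}(ii).
\item Before the operation of an embedded trail $v_0,\dots,v_L$, use Lemma~\ref{route}(i) to put the blank on $v_0$ and the operands on the other vertices of the trail, in the required order. After the operation the blank is on $v_L$.
\item At the end, use Lemma~\ref{route}(i) to reach the final placement.
\end{itemize}
Since $q\ell=(1+o(1))\Lambda/q$, the total load is at most $C_1\Lambda/q$. For large $q$ this is at most $\alpha\Lambda/5$, which is less than every outdegree in $J$.

A {\em junction at $b$} is a moment between two consecutive moves, with no trail operation between them, at which the blank is $b$. The number of junctions at $b$ is at most the load. By Lemma~\ref{route}(i), each vertex $b$ is the blank just before or after some move. Insert empty moves with support $\{b\}$ there until the number of junctions at $b$ equals its outdegree. Assign the edges of $J$ leaving $b$ bijectively to these junctions.

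Now every move has a pair before it and a pair after it, each containing the blank of that moment. Such a pair is an edge of $J$, the first or last edge of a trail, or one of $g,h$. Under the identifications above, the move is a map between the hyperplanes of its two pairs, with a kernel of dimension at most one. It involves only the support and the two pairs, which together have at most eight vertices. So it is a task, once we choose an entry in the first pair and a different exit in the second.

\smallskip\noindent{\bf Realizing the moves.}
Each of these pairs borders at most two moves. A vertex is therefore involved in at most
\[ \alpha\Lambda/5+2\,(3\alpha\Lambda/2+2\ell+2)\le\kappa\beta\Lambda \]
tasks. Lemma~\ref{embed} provides edge-disjoint copies of $\Gamma$ in $R$ for all of them. Let $R'$ be the set of their edges.

For each move, play its copy of $\Gamma$ in the order given by Lemma~\ref{gadget}, followed by the pair after the move. For each trail operation, play the edges of the trail after the first one, which has just been played. This uses each edge of $E(G_1)\cup R'$ once, then plays $h$, and acts on $H_g$ as $N$. \qed
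\end{proof}

The set $R'$ depends on $N$. We deal with the rest of $R$ in a closing segment whose effect does not depend on $R'$.

\medskip\noindent{\bf Proof of Theorem~\ref{main}.}
We may assume that $\delta\le1$. Put $\beta=\kappa\delta/100$, $\alpha=\kappa\beta/10$ and $\Lambda=n/\log n$. Let $e\ne f$ be edges, and let $M=NA_e$ with $N:H_e\to H_f$.

Assign the edges other than $e,f$ independently at random to at most one of five graphs $G_1,R,F,Q,G_0$. Choose the probabilities to give the respective densities
\[ \frac{2+\alpha}{\log n},\quad \frac{\beta}{\log n},\quad \frac{4\beta}{\log n},\quad \frac{\delta}{4\log n},\quad \frac{\delta}{4\log n}, \]
whose sum is less than $d$. By the Chernoff bound we can fix an outcome in which each graph is typical with parameters $2\xi$, $t$ and its own density. We take $\xi\le1/20$ small enough, and $t$ large enough, for the applications below. The round has three segments.

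\smallskip\noindent{\bf The closing segment.}
List the edges of $R$ as $g_1,\dots,g_r$ and pick an end $v_i$ of each $g_i$. In an even orientation of $F$, every outdegree exceeds the maximum degree of $R$. So there are distinct edges $h_1,\dots,h_r$ of $F$ with $v_i\in h_i$. Put $h_{r+1}=f$.

Let $T_i=g_i\cup h_i\cup h_{i+1}$, with entry $v_i$ and a different exit in $h_{i+1}$. A vertex lies in at most $10\beta\Lambda+1\le\kappa\delta\Lambda/4$ of these sets. Lemma~\ref{embed} gives edge-disjoint copies $\Gamma_1,\dots,\Gamma_r$ of $\Gamma$ in $Q$ for them.

Fix bijections $N_i:H_{h_i}\to H_{h_{i+1}}$ involving only $T_i$. With suitable orderings of $\Gamma_i$, both
\[ (\Gamma_i,\ h_{i+1})\qquad\text{and}\qquad(g_i,\ \Gamma_i,\ h_{i+1}) \]
act on $H_{h_i}$ as $N_i$. For the second, note that $g_i$ contains the entry and is adjacent to $h_i$, so $\Gamma_i$ can perform the task $N_i\circ(A_{g_i}|_{H_{h_i}})^{-1}$.

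Run through $i=1,\dots,r$. This segment can include any prescribed subset of $E(R)$, and it always acts as the same bijection $\Phi=N_r\cdots N_1:H_{h_1}\to H_f$.

\smallskip\noindent{\bf The opening segment.}
Let $E_0$ consist of the edges of $G$ other than $e$, the $h_i$, and the edges of $G_1$, $R$ and the $\Gamma_i$. It contains $E(G_0)$, and hence a Hamilton cycle $u_1,\dots,u_n$ by Proposition~\ref{packing}. Number the cycle so that $u_1\in e$, and put $u_{n+1}=u_1$.

Play $e$. Then, for $i=1,\dots,n$, play the unplayed edges of $E_0$ at $u_i$ that are not on the cycle, followed by $u_iu_{i+1}$. This is a chain from $e$ to $g=u_nu_1$ that uses each edge of $E_0$ once. It induces a bijection $\Psi:H_e\to H_g$.

\smallskip\noindent{\bf The middle segment.}
Apply Lemma~\ref{compute} to $\Phi^{-1}N\Psi^{-1}:H_g\to H_{h_1}$. This gives a segment that plays $E(G_1)$, some $R'\subseteq E(R)$, and finally $h_1$. Let the closing segment include exactly $E(R)\setminus R'$.

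The three segments together play each edge of $G$ once, starting with $e$ and ending with $f$. The matrix of this round is $\Phi(\Phi^{-1}N\Psi^{-1})\Psi A_e=M$. \qed

\section{Discussion of Results and Conclusions}

The adversarial approach of \cite{imr} asks which conclusions about a model survive a change of scheduler. For Pavlov dynamics under edge-schedulers, our results give the following answers.
\begin{enumerate}
\item {\bf Without fairness, only the first and last games constrain the outcome.} This holds on every connected graph with at least four vertices.
\item {\bf Strict fairness adds almost nothing on large typical graphs above density $2/\log n$.} It only forces the first and last games to differ. A statement about the configurations at the ends of rounds holds for all 1-fair schedulers exactly when it holds for all $(e,f)$-admissible matrices with $e\ne f$.
\item {\bf Below that density, fairness limits the scheduler on every graph,} because a round has too few games to encode the matrix.
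\end{enumerate}

Density alone does not imply universality. If two large cliques are joined by one edge, the block of a round's matrix that carries labels from one clique to the other has rank at most one. We have not characterized the universal graphs that are not typical. Our value of $n_0$ is also very large, and we do not know the smallest universal complete graph.

\end{document}
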